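\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\T}{{\intercal}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Edge Directions vs Circuits:\\ Feasible Walks of Logarithmic Length in Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circuit walks relax the graph diameter of a polytope in two ways at once: they may leave the graph, and they may use directions that no edge has. We study walks that take only the first liberty. Their steps stay in the polytope, are parallel to actual edges, and may have any length. We prove that any two points of an $n$-dimensional polytope with $m$ facets are joined by such a walk with $O(n^9\log m)$ steps, whatever the numerical data. The bound is thus polynomial in the dimension even for polytopes with exponentially many facets. We then show that $\Omega(\log m)$ steps can be necessary in dimension six. In every fixed dimension $n\ge 6$, the worst case is therefore $\Theta(\log m)$, a new order of growth between the constant and the linear levels of the hierarchy of circuit diameters.
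\end{abstract}

\section{Introduction}

The Simplex method moves along edges of the feasible region, so its number of steps is at least a distance in the graph of a polytope. For an $n$-dimensional polytope with $m$ facets, the diameter of this graph can exceed $m-n$ \cite{santos}. It is at most $2^{n-3}m$ for $n\ge3$ \cite{larman} and at most $m^{\log_2 n+2}$ \cite{kk}, and the polynomial Hirsch conjecture asks for a bound polynomial in $m$ and $n$.

Borgwardt, Finhold and Hemmecke \cite{bfh} relaxed the problem by allowing steps through the interior, and Borgwardt, De Loera and Finhold \cite{bdf} arranged such relaxations into a hierarchy. Whenever a walk in their hierarchy may leave the graph, it may also use directions that only become edge directions after the facets are translated. In this paper we ask how many steps are needed without these additional directions.

Throughout, $P=\{z\in\R^n: Bz\le d\}$ is a bounded polyhedron of dimension $n\ge2$, and the $m$ rows of the real matrix $B$ correspond to its facets. Equations can be eliminated by passing to the affine hull. A \emph{circuit} is a nonzero vector orthogonal to $n-1$ linearly independent rows of $B$. An \emph{edge direction} is a nonzero vector parallel to an edge of $P$; it is always a circuit. A \emph{circuit walk of length $k$} is a sequence of points $y^{(0)},\dots,y^{(k)}$ whose steps $y^{(i+1)}-y^{(i)}$ are circuits. We use three properties of such walks from \cite{bdf} and add a fourth:
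\begin{enumerate}
\item[\textbf{(e)}] Consecutive points are adjacent vertices of $P$ (an \emph{edge walk}).
\item[\textbf{(f)}] All points lie in $P$ (a \emph{feasible} walk).
\item[\textbf{(m)}] No step can be prolonged within $P$ (a \emph{maximal} walk).
\item[\textbf{(a)}] Every step is an actual edge direction of $P$ (a walk \emph{along edge directions}).
\end{enumerate}
As in \cite{bdf}, $\CD$ with a list of subscripts denotes the minimum length of a walk between two given vertices that has the listed properties. The corresponding diameter is the maximum over all pairs of vertices. Thus $\CD_{efm}$ is the graph distance, $\CD_{fm}$ is the circuit distance of \cite{bfh}, and $\CD_f$ is the weak circuit distance. Our subject is $\CD_{af}$. It is symmetric and satisfies
\[
\CD_{efm}\ \ge\ \CD_{af}\ \ge\ \CD_f .
\]

There are two reasons to look at this distance. It is a lower bound for the graph distance that is built from the edges of $P$ alone. Moreover, edge directions are an established tool in combinatorial optimization \cite{or}, where polytopes often have exponentially many facets. For such polytopes a bound that is polynomial in $m$ says little.

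For circuits much is known. One always has $\CD_f\le n$, while $\CD_{fm}$ can be $\lfloor m/2\rfloor$ for polygons \cite[Theorems 2 and 3]{bdf}. After bounds that depend on the numerical data \cite{dks,dknv}, Natura \cite{natura} proved $\CD_{fm}=O(m^2\log m)$. These upper bounds rest on writing a feasible direction as a sum of sign-compatible circuits, and such circuits need not be edge directions. The only general upper bounds on $\CD_{af}$ that we know from the literature are those for the graph diameter, which necessarily grow at least linearly with $m$.

\subsection*{Our Contributions}

We show that the dependence on the number of facets is in fact logarithmic.

\begin{theorem}\label{thm:upper}
Let $P$ be a polytope of dimension $n\ge2$ with $m$ facets and $N$ vertices. Any two points of $P$ are joined by a feasible walk along edge directions of length
\[
O(n^7\log N+n^9\log n).
\]
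In particular, $\CD_{af}=O(n^9\log m)$. The implied constants are absolute.
\end{theorem}

The second bound follows from the first because $N\le m^n$ and $m>n$. There are at most $(2U+1)^n$ integer vectors with entries in $[-U,U]$, so we also obtain a bound in which neither $m$ nor the right-hand side appears.

\begin{corollary}
If $B$ has integer entries of absolute value at most $U$, then $\CD_{af}=O(n^9\log(nU))$ for every real $d$ for which $P$ is an $n$-dimensional polytope.
\end{corollary}

Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}. The difficulty is to get out of a narrow corner of $P$, where many facets can be packed at very different scales. We show that a single step along a well-chosen edge direction crosses a $1/\mathrm{poly}(n)$ fraction of these scales. The edge is found far from the current point, by maximizing a convex function over a cross-section of $P$.

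In view of $\CD_f\le n$, one may hope to remove $m$ from the bound altogether. In Section \ref{sec:fixed} we show that this is impossible.

\begin{theorem}\label{thm:fixed}
Fix $n\ge6$. As $m\to\infty$, the largest diameter of an $n$-dimensional polytope with at most $m$ facets is
\[
\begin{array}{ll}
\Theta(m) & \text{with respect to } \CD_{efm} \text{ and } \CD_{fm},\\[2pt]
\Theta(\log m) & \text{with respect to } \CD_{af},\\[2pt]
\text{at most } n & \text{with respect to } \CD_{f}.
\end{array}
\]
\end{theorem}

The middle line is the new one. The other two follow from \cite{larman,bdf} and are included for comparison. The first line shows that Theorem \ref{thm:upper} cannot hold for maximal steps. Our walks also need not be monotone for an objective function, and we obtain no new bound on the graph diameter.

Several of our tools are borrowed. The sets $M(x)$ below are Macbeath regions \cite{macbeath}, and bases of maximum determinant are the barycentric spanners of \cite{ak}. Lemma \ref{lem:shadow} follows the idea of averaging a shadow vertex path over a random objective \cite{ks,br,dh,bc}. The exchange step in Lemma \ref{lem:lattice} is the parallelogram argument from the theory of Voronoi cells of lattices \cite{cs}.

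\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We begin with some notation. All logarithms are natural. Let $\sigma(z)=d-Bz$ be the vector of slacks. For an interior point $x$ of $P$, put
\[
\|w\|_x=\max_i\frac{|(Bw)_i|}{\sigma_i(x)},\qquad
\Phi(x)=\max_I\ \log\frac{|\det B_I|}{\prod_{i\in I}\sigma_i(x)},
\]
where $I$ runs over the sets of $n$ linearly independent rows. The unit ball of the norm $\|\cdot\|_x$ is
\[
M(x)=\{w: x+w\in P,\ x-w\in P\}.
\]
The function $\Phi$ is a maximum of convex functions and hence convex. We fix the constants
\[
\kappa=27n^2,\qquad \delta=\frac1{8n\kappa^2},\qquad \gamma=\frac{\delta}{4n},\qquad K=4\Bigl(1+\frac n\delta\Bigr).
\]
Both $1/\gamma$ and $K$ are of order $n^6$.

\begin{lemma}\label{lem:phi}
Let $x$ and $y$ be interior points of $P$.
\begin{enumerate}
\item[(i)] If $I$ attains the maximum in $\Phi(x)$, then $\|w\|_x\le\sum_{i\in I}|(Bw)_i|/\sigma_i(x)$ for all $w$.
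\item[(ii)] If $\sigma(y)\le\lambda\sigma(x)$, then $\Phi(y)\ge\Phi(x)-n\log\lambda$.
\item[(iii)] If both points $x\pm w$ are interior and satisfy $\Phi(x\pm w)\le\Phi(x)+\delta$, then $\|w\|_x\le 1/(2\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write any scaled row $B_j/\sigma_j(x)$ in the basis $B_i/\sigma_i(x)$, $i\in I$. By Cramer's rule and the choice of $I$, all coefficients have absolute value at most one. This gives (i). Part (ii) is immediate from the definition.

For (iii), take $I$ as in (i) and put $t_i=(Bw)_i/\sigma_i(x)$. Using the same $I$ at $x\pm w$, we get
\[
2\delta\ \ge\ \Phi(x+w)+\Phi(x-w)-2\Phi(x)\ \ge\ -\sum_{i\in I}\log(1-t_i^2)\ \ge\ \sum_{i\in I}t_i^2 .
\]
By (i) and the Cauchy--Schwarz inequality, $\|w\|_x\le\sqrt{2n\delta}=1/(2\kappa)$.
\end{proof}

Our first goal is to show that the edge directions are well spread in each of the norms $\|\cdot\|_x$. We find the required edges on a random parametric path. The path may have very many edges, but its total length is small. By the \emph{width} of a linear function on a polytope we mean its maximum minus its minimum.

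\begin{lemma}\label{lem:shadow}
Let $Q\subseteq[0,D]^n$ be a polytope, let $c,\theta\in\R^n$, and let $W$ be the width of $\theta^\T y$ on $Q$. Choose $\omega$ uniformly in $[0,1]^n$ and minimize $(c+\omega+t\theta)^\T y$ over $Q$ for $t\in[0,1]$. With probability one, the minimizer is unique for $t=0$ and for $t=1$, and the minimizers trace an edge walk of $Q$ along which $\theta^\T y$ strictly decreases. The expected sum of the $\ell_1$-lengths of its edges is at most $n\sqrt{DW}$.
\end{lemma}

\begin{proof}
A face can be optimal only if the objective vanishes on its direction space. For a face of dimension at least two, or an edge orthogonal to $\theta$, almost surely this happens for no $t$. For any other edge it almost surely does not happen at $t=0$ or $t=1$. This proves the first claim.

Now fix $i$ and condition on all coordinates of $\omega$ except $r=\omega_i$. The objective depends affinely on $(r,t)\in[0,1]^2$. Its restriction to the direction space of a face $F$ defines an affine map from $\R^2$ to a space of dimension $\dim F$. If this map is not onto, its image almost surely misses the origin. Hence faces of dimension at least two are optimal at only finitely many points $(r,t)$. An edge with edge vector $e$ is optimal on a possibly empty segment of a line $re_i+t\,\theta^\T e=\text{const}$. Let $\alpha_e$ and $\beta_e$ be the lengths of the projections of this segment to the $r$-axis and the $t$-axis. Then $\alpha_e|e_i|=\beta_e|\theta^\T e|$.

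The walk uses $e$ with conditional probability $\alpha_e$, and $\theta^\T y$ is monotone along it. So $\sum_e\alpha_e|\theta^\T e|\le W$. If instead we fix a uniformly random $t$ and vary $r$, we get a walk along which $y_i$ is monotone and which uses $e$ with probability $\beta_e$. So $\sum_e\beta_e|e_i|\le D$. By the Cauchy--Schwarz inequality,
\[
\sum_e\alpha_e|e_i|=\sum_e\sqrt{\alpha_e|\theta^\T e|}\,\sqrt{\beta_e|e_i|}\le\sqrt{DW}.
\]
Taking expectations and summing over $i$ completes the proof.
\end{proof}

\begin{lemma}[edge directions are well spread]\label{lem:spread}
For every interior point $p$ of $P$ and every nonzero linear function $s$, there is an edge direction $g$ with $\|g\|_p=1$ and $s(g)\ge\frac1\kappa\max_{M(p)}s$.
\end{lemma}

\begin{proof}
Let $I$ attain the maximum in $\Phi(p)$, and use the functions $\sigma_i/\sigma_i(p)$, $i\in I$, as affine coordinates. In these coordinates $P\subseteq\R^n_{\ge0}$ and $p=\one$, and Lemma \ref{lem:phi}(i) gives $\|w\|_\infty\le\|w\|_p\le\|w\|_1$. The polytope
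\[
Q=\{y\in P:\one^\T y\le2n\}
\]
lies in $[0,2n]^n$ and contains $p+M(p)$. We identify $s$ with a vector and scale it to have width $6n$ on $Q$. Then $\max_{M(p)}s\le3n$.

Apply Lemma \ref{lem:shadow} to the three segments of objectives
\[
\omega+s\ \longrightarrow\ \omega+s+8\cdot\one\ \longrightarrow\ \omega-s+8\cdot\one\ \longrightarrow\ \omega-s .
\]
The three widths are at most $16n$, $12n$ and $16n$. For some $\omega$ we therefore obtain an edge walk of $Q$ whose edges have total $\ell_1$-length at most $(2\sqrt{32}+\sqrt{24})n^2\le18n^2$.

No edge of this walk lies in the hyperplane $\one^\T y=2n$. Indeed, $\one^\T y$ is strictly monotone in the first and third part. In the second part, comparing a minimizer $y$ with $p$ gives $8\cdot\one^\T y\le 8n+n+6n<16n$. So every edge of the walk is contained in an edge of $P$.

Since $0\le\omega^\T y\le2n$ on $Q$, the value of $s$ is within $2n$ of its minimum over $Q$ at the start of the walk, and within $2n$ of its maximum at the end. It thus increases by at least $2n$. Hence some edge vector $e$ satisfies
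\[
s(e)\ \ge\ \frac{\|e\|_1}{9n}\ \ge\ \frac{\|e\|_p}{9n}\ \ge\ \frac{\|e\|_p}{\kappa}\max_{M(p)}s .\qedhere
\]
\end{proof}

This already lets us move between nearby points.

\begin{corollary}\label{cor:short}
If $x$ is an interior point and $\|y-x\|_x\le\frac12$, then $x$ and $y$ are joined by a feasible walk along edge directions of length at most $(n+1)\kappa=O(n^3)$.
\end{corollary}

\begin{proof}
Let $G$ be the set of edge directions of norm one in $\|\cdot\|_x$. By Lemma \ref{lem:spread} and separation, $M(x)\subseteq\kappa\conv G$. By Carath\'eodory's theorem, $y-x=\sum_{j=0}^n\alpha_jg_j$ with $g_j\in G$, $\alpha_j\ge0$ and $\sum_j\alpha_j\le\kappa/2$. Apply the sequence of steps $\alpha_0g_0/\kappa,\dots,\alpha_ng_n/\kappa$ a total of $\kappa$ times, omitting zero steps. Every point visited is within distance $\frac12$ of the segment $[x,y]$ in the norm $\|\cdot\|_x$, so it lies in $x+M(x)\subseteq P$.
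\end{proof}

Next we turn to long steps. For the following three lemmas we translate $P$ so that the current point is the origin, which we assume to be an interior point. Given a nonzero linear function $s$ and a number $T>0$, define
\[
C_r=\{w: s(w)=1,\ rw\in P\},\qquad \Psi(r)=\max_{w\in C_r}\Phi(Tw)
\qquad\text{for } T<r\le\max_Ps .
\]
The polytope $C_r$ consists of the directions in which one can travel up to the level $s=r$. It is nonempty and shrinks as $r$ grows, and $Tw$ is an interior point of $P$ for each $w\in C_r$. So $\Psi$ is well defined and non-increasing. The next lemma is the core of the proof: if $\Psi$ is almost constant anywhere, then we can reach level $T$ in a single step.

\begin{lemma}\label{lem:needle}
Suppose that $T<r$, $4r\le\max_Ps$ and $\Psi(r)\le\Psi(4r)+\delta$. Then there is an edge direction $g$ with $s(g)=1$ and $Tg\in P$.
\end{lemma}

\begin{proof}
Choose $w\in C_{4r}$ with $\Phi(Tw)=\Psi(4r)$ and let $p=2rw$. This is an interior point, and $p\in M(p)$ because $0$ and $2p$ lie in $P$. So $\max_{M(p)}s\ge2r$. By Lemma \ref{lem:spread} and rescaling, there is an edge direction $g$ with $s(g)=1$ and $(2r/\kappa)g\in M(p)$.

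The two points $p\pm(2r/\kappa)g$ of $P$ lie at the levels $2r(1\pm1/\kappa)\ge r$. Dividing each by its level shows that
\[
w+\frac{g-w}{\kappa+1}\in C_r\qquad\text{and}\qquad w-\frac{g-w}{\kappa-1}\in C_r .
\]
By convexity both points $w\pm(g-w)/(2\kappa)$ lie in $C_r$, and therefore
\[
\Phi\Bigl(Tw\pm\frac{T(g-w)}{2\kappa}\Bigr)\ \le\ \Psi(r)\ \le\ \Phi(Tw)+\delta .
\]
Lemma \ref{lem:phi}(iii) gives $\|Tg-Tw\|_{Tw}\le1$, which implies $Tg\in P$.
\end{proof}

There are two ways to find a place where $\Psi$ is almost constant. The first uses a range of levels that contains no vertex.

\begin{lemma}[a step independent of the data]\label{lem:longN}
For every nonzero linear function $s$ there is an edge direction $g\in P$ with $s(g)\ge K^{-N}\max_Ps$.
\end{lemma}

\begin{proof}
Let $R=\max_Ps$ and $k=K/4=1+n/\delta$. Some vertex has level $R$. Hence one of the $N$ disjoint open intervals $(RK^{-j-1},RK^{-j})$, $0\le j<N$, contains the level of no vertex. Write this interval as $(T,4r)$, so that $T\ge RK^{-N}$ and $r=kT$.

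As $\Phi$ is convex, $\Psi(r)=\Phi(Tw)$ for a vertex $w$ of $C_r$. The point $rw$ is a vertex of a hyperplane section of $P$, so it lies on an edge of $P$. This edge has no endpoint at a level in $(T,4r)$. It therefore contains points $Tw_0$ and $4rw_1$ with $s(w_0)=s(w_1)=1$, and
\[
rw=\lambda Tw_0+(1-\lambda)4rw_1\qquad\text{for some }\lambda\in[0,1].
\]
Dividing by $r$ and applying $s$, we see that $w=\mu w_0+(1-\mu)w_1$ with $\mu=\lambda/k\le1/k$. Since $Tw_0\in P$, this gives $\sigma(Tw)\ge(1-1/k)\,\sigma(Tw_1)$. By Lemma \ref{lem:phi}(ii),
\[
\Psi(4r)\ \ge\ \Phi(Tw_1)\ \ge\ \Phi(Tw)-\frac n{k-1}\ =\ \Psi(r)-\delta .
\]
Lemma \ref{lem:needle} now provides an edge direction in $P$ at level $T$.
\end{proof}

The second way uses the fact that $\Psi$ cannot decrease much in total.

\begin{lemma}[a step across many scales]\label{lem:longR}
Let $R=\max_{y\in P}\|y\|_0$, where $\|\cdot\|_0$ is the norm at the origin, and suppose that $R^\gamma\ge4$. Then there is an edge direction $g\in P$ with $\|g\|_0\ge R^\gamma/4$.
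\end{lemma}

\begin{proof}
Choose $y\in P$ with $\|y\|_0=R$, and a linear function $s\le\|\cdot\|_0$ with $s(y)=R$. Put $T=R^\gamma/4\ge1$, $J=\lceil\frac14\log R\rceil$ and $r_j=2T\cdot4^j$. Then
\[
r_J\le2R^{\gamma+0.35}\le R^{2\gamma+0.35}\le R .
\]
Every $w\in C_{r_0}$ has $2Tw\in P$, so $\sigma(Tw)\ge\sigma(0)/2$. On the other hand, $w=y/R$ lies in $C_{r_J}$ and satisfies $\sigma(Tw)\le(1+T)\sigma(0)\le2T\sigma(0)$. By Lemma \ref{lem:phi}(ii),
\[
\Psi(r_0)-\Psi(r_J)\ \le\ n\log(4T)\ =\ \frac\delta4\log R\ \le\ J\delta .
\]
Hence $\Psi(r_j)\le\Psi(4r_j)+\delta$ for some $j<J$. Lemma \ref{lem:needle} gives an edge direction in $P$ at level $T$, and its norm is at least $T$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:upper}.}
For an interior point $x$ put
\[
\Lambda(x)=\log\frac{\vol P}{\vol M(x)},\qquad R(x)=\max_{y\in P}\|y-x\|_x .
\]
From $M(x)\subseteq P-x\subseteq R(x)M(x)$ we get $0\le\Lambda(x)\le n\log R(x)$. We run the first three phases below from each of the two given points and join the results in the fourth. This suffices, because feasible walks along edge directions can be reversed.

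\medskip
\emph{Entering the interior.} The edges at a vertex $v$ generate the cone of feasible directions at $v$. So a short vector from $v$ into the interior is a nonnegative combination of at most $n$ of them. If the vector is short enough, all partial sums lead to points of $P$. An arbitrary point of $P$ has the form $\lambda v+(1-\lambda)y$ with $v$ a vertex, $y\in P$ and $0<\lambda\le1$. The image of the above walk under $z\mapsto\lambda z+(1-\lambda)y$ takes this point to an interior point $x_0$ in at most $n$ steps.

\medskip
\emph{Removing the dependence on the data.} We make $n$ further steps. For $j=1,\dots,n$, choose a linear function $s_j$ that vanishes on $g_1,\dots,g_{j-1}$ and has width one on $P$. Choose its sign so that $\max_Ps_j-s_j(x_{j-1})\ge\frac12$. Lemma \ref{lem:longN} gives an edge direction $g_j$ with
\[
x_{j-1}+g_j\in P\qquad\text{and}\qquad s_j(g_j)\ge K^{-N}/2 .
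\]
We move to the interior point $x_j=x_{j-1}+g_j/2$. Then $M(x_j)$ contains both $g_j/2$ and $\frac12M(x_{j-1})$. Consequently $M(x_n)$ contains all the vectors $\pm2^{-n}g_j$.

The linear map $(s_1,\dots,s_n)$ sends $P$ into a unit cube. It sends $g_1,\dots,g_n$ to the columns of a triangular matrix whose diagonal entries are at least $K^{-N}/2$. Computing the volume of the resulting cross-polytope, we find
\[
\frac{\vol M(x_n)}{\vol P}\ \ge\ \frac{(2^{-n}K^{-N})^n}{n!},\qquad\text{so}\qquad\Lambda(x_n)=O(n^2N).
\]

\medskip
\emph{Leaving the corner.} As long as the current point $x$ has $R^\gamma\ge(24n)^2$, where $R=R(x)$, we proceed as follows. Lemma \ref{lem:longR} gives an edge direction $g$ with $x+g\in P$ and $\|g\|_x\ge R^\gamma/4$. We move along $g$ to the interior point
\[
x^+=\frac n{n+1}\,x+\frac1{n+1}\Bigl(x+\frac g2\Bigr).
\]
By convexity of $P$,
\[
M(x^+)\ \supseteq\ \frac n{n+1}\Bigl(M(x)+\Bigl[-\frac g{2n},\frac g{2n}\Bigr]\Bigr).
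\]
In the norm $\|\cdot\|_x$, each chord of $M(x)$ parallel to $g$ has length at most two, and adding the segment lengthens it by $\|g\|_x/n$. Since $(n/(n+1))^n\ge\frac13$, it follows that
\[
\frac{\vol M(x^+)}{\vol M(x)}\ \ge\ \frac{\|g\|_x}{6n}\ \ge\ \frac{R^\gamma}{24n}\ \ge\ R^{\gamma/2}.
\]
So $\Lambda$ decreases by at least $\frac\gamma2\log R\ge\max\{1,\frac\gamma{2n}\Lambda(x)\}$. As $\Lambda$ is nonnegative and $N>n$, this phase ends after
\[
O\Bigl(\frac n\gamma\log(n^2N)\Bigr)=O(n^7\log N)
\]
steps. At its final point $x$ we have $\log R(x)<\frac2\gamma\log(24n)=O(n^6\log n)$.

\medskip
\emph{Joining the two walks.} Let $x$ and $x'$ be the final points of the two walks, and let $z_t=(1-t)x+tx'$. We have $\|x'-x\|_{z_0}\le R(x)$. For $0<t\le\frac12$ we have $\sigma_i(z_t)\ge t\max\{\sigma_i(x),\sigma_i(x')\}$ for all $i$, and hence $\|x'-x\|_{z_t}\le1/t$. So Corollary \ref{cor:short} takes us from $t=0$ to $t=1/(2R(x))$, and from any $t\in(0,\frac12)$ to $\min\{3t/2,\frac12\}$. After $O(n^6\log n)$ applications, that is, $O(n^9\log n)$ steps, we arrive at the midpoint $z_{1/2}$. The same argument applies to $x'$. Adding up the four phases proves the theorem. \hfill$\square$

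\section{Diameter hierarchy in fixed dimension}\label{sec:fixed}

For a polygon every circuit is an edge direction, so $\CD_{af}=\CD_f\le2$. In this section we show that no constant bound holds in dimension six. We build a polytope inside the positive orthant with two properties. No edge direction is strictly positive, and no coordinate of a point can be smaller than a fixed power of the sum of its coordinates. Every step then leaves one coordinate behind, and this coordinate holds back all the others.

The facets will be indexed by a lattice. For $z,x\in\R^3$ let
\[
\ell_z(x)=\sum_{j=1}^3\exp(z_j)\,x_j+\frac{16}3\exp\Bigl(-\frac3{16}(z_1+z_2+z_3)\Bigr),\qquad F(z)=\ell_z(\one).
\]
The function $F$ is strictly convex and takes its minimum $25/3$ at the origin. Its Hessian there is the positive definite form
\[
\langle w,w'\rangle=w^\T w'+\tfrac3{16}(\one^\T w)(\one^\T w').
\]
For $x\in\R^3_{>0}$ put $\mu(x)=(x_1x_2x_3)^{3/25}$ and $z^*_j(x)=\log(\mu(x)/x_j)$. Then $\one^\T z^*(x)=-\frac{16}3\log\mu(x)$, which gives
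\begin{equation}\label{eq:shift}
\ell_z(x)=\mu(x)\,F\bigl(z-z^*(x)\bigr).
\end{equation}
The vectors
\[
b_1=(-2,3,3),\qquad b_2=4\,(3,-2,3),\qquad b_3=16\,(3,3,-2)
\]
are pairwise orthogonal for $\langle\cdot,\cdot\rangle$. Let $\Gamma$ be the lattice with basis $hb_1,hb_2,hb_3$.

\begin{lemma}\label{lem:lattice}
There is an $h>0$ such that the following holds for all $x\in\R^3_{>0}$.
\begin{enumerate}
\item[(i)] The minimum of $\ell_z(x)$ over $z\in\Gamma$ is attained and lies between $\frac{25}3\mu(x)$ and $9\mu(x)$. All minimizers are within Euclidean distance one of $z^*(x)$.
\item[(ii)] If $z,z',z''$ are distinct minimizers and the linear parts of $\ell_z,\ell_{z'},\ell_{z''}$ agree on a vector $g$, then $g$ is not strictly positive.
\end{enumerate}
\end{lemma}

\begin{proof}
We let $h\to0$. By \eqref{eq:shift} we are minimizing $F$ over a translate of $\Gamma$, and all implied constants below are independent of $x$. Near the origin,
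\[
F(w)=\tfrac{25}3+\tfrac12\langle w,w\rangle+O(\|w\|^3).
\]
Every translate of $\Gamma$ has a point of norm $O(h)$, at which $F=\frac{25}3+O(h^2)$. By the expansion and convexity, the corresponding sublevel set of $F$ lies in a ball of radius $O(h)$ around the origin. This proves (i), and it shows that all minimizers are within $O(h)$ of $z^*(x)$.

Suppose that two minimizers satisfy $z'-z=h\sum_ik_ib_i$ with $k_i\ge2$ for some $i$. Replace them by $z+hb_i$ and $z'-hb_i$. By orthogonality, the sum of the two values of $F(\,\cdot-z^*(x))$ changes by
\[
(1-k_i)h^2\langle b_i,b_i\rangle+O(h^3).
\]
This is negative for small $h$, a contradiction. So any two minimizers differ by at most one in each lattice coordinate.

For three distinct minimizers write $z'-z=h\sum_ik_ib_i$ and $z''-z=h\sum_ik_i'b_i$. Then $k$ and $k'$ are distinct nonzero vectors in $\{0,\pm1\}^3$, and $k_ik_i'\ge0$ for all $i$. Hence their cross product $a=k\times k'$ is a nonzero vector in $\{0,\pm1\}^3$. The vector
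\[
\nu=16a_1(-1,3,3)+4a_2(3,-1,3)+a_3(3,3,-1)
\]
satisfies $\nu^\T b_i=320a_i$ for each $i$. So it spans the line orthogonal to $z'-z$ and $z''-z$ in the standard inner product.

We claim that $\nu$ has both a positive and a negative entry. Changing signs, we may assume that the first nonzero entry of $a$ equals one. If it is $a_1$, then $\nu_1\le-16+12+3<0$ and $\nu_2\ge48-4-3>0$. If it is $a_2$, then $\nu_2\le-4+3<0$ and $\nu_1\ge12-3>0$. If it is $a_3$, then $\nu=(3,3,-1)$.

Now let $g$ be as in (ii). The vector with entries $\exp(z_j)g_j$ is orthogonal to the two vectors with entries
\[
\frac{\exp(z'_j-z_j)-1}h\qquad\text{and}\qquad\frac{\exp(z''_j-z_j)-1}h .
\]
These depend only on $h$, $k$ and $k'$, and they converge to the independent vectors $\sum_ik_ib_i$ and $\sum_ik_i'b_i$. There are finitely many pairs $k,k'$. So for small $h$ their orthogonal complement is a line spanned by a vector close to $\nu$, which has entries of both signs. Thus $g$ is zero or has entries of both signs.
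\end{proof}

We fix such an $h$. For $x=(x',x'')\in\R^3\times\R^3$ let $\tau(x)$ be the sum of all six coordinates. For $L\ge1$ define
\[
P_L=\bigl\{x\in\R^6_{>0}:\ \tau(x)\ge\exp(-L),\ \ \ell_z(x')\ge\tau(x),\ \ \ell_z(x'')\ge\tau(x)\ \text{ for all } z\in\Gamma\bigr\}.
\]

\begin{lemma}[$\CD_{af}>\CD_f$]\label{lem:horn}
The set $P_L$ is a six-dimensional polytope with $O(L^3)$ facets. It has a pair of vertices with $\CD_{af}\ge\log_7(L/3)$.
\end{lemma}

\begin{proof}
Let $x\in P_L$ and $\tau=\tau(x)$. Every coordinate of $x$ is at most $\tau$. By Lemma \ref{lem:lattice}(i), the product of the three coordinates of either block is at least $(\tau/9)^{25/3}$. Hence $\tau^3\ge(\tau/9)^{25/3}$, which gives $\tau\le9^{25/16}<81$. Moreover $x_j\ge(\tau/9)^{25/3}\tau^{-2}$ for all $j$. In terms of $t(x)=\tau(x)/81<1$ this reads $x_j\ge9^{13/3}t(x)^{19/3}$, and so
\begin{equation}\label{eq:horn}
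t(x)^7\ \le\ \frac{x_j}{81}\ \le\ t(x)\qquad\text{for all } x\in P_L \text{ and } j=1,\dots,6 .
\end{equation}

For $0<r\le1$ we have $\frac{25}3r^{9/25}>6r$. By Lemma \ref{lem:lattice}(i), $P_L$ therefore contains the points $r\one$ with $\exp(-L)/6\le r\le1$, and $\one$ is an interior point.

By \eqref{eq:horn}, $P_L$ lies in the interior of the box $X=[\exp(-cL),81]^6$ for an absolute constant $c$. Let $Z$ be the set of all $z\in\Gamma$ that minimize $\ell_z(x')$ or $\ell_z(x'')$ for some $x\in X$. For such $x$ the vectors $z^*(x')$ and $z^*(x'')$ have norm $O(L)$, so $|Z|=O(L^3)$. The inequalities for $z\in Z$, together with $\tau\ge\exp(-L)$, define a polyhedron whose intersection with $X$ is $P_L$. This polyhedron is convex and misses the boundary of $X$, so it equals $P_L$. This proves the first claim.

Next we show that no edge direction $g$ of $P_L$ is strictly positive. At least five of the defining inequalities are tight along an edge. If $\tau\ge\exp(-L)$ is among them, then the coordinates of $g$ sum to zero. Otherwise three of them belong to the same block. Their indices are distinct minimizers for this block at the midpoint of the edge, and their linear parts agree on this block of $g$. So Lemma \ref{lem:lattice}(ii) applies.

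Consequently, for any feasible step from $x$ to $y$ along an edge direction, there is a $j$ with $y_j\le x_j$. By \eqref{eq:horn},
\[
t(y)^7\le\frac{y_j}{81}\le\frac{x_j}{81}\le t(x).
\]
Let $v^{(1)}$ be a vertex that minimizes $\tau$ and $v^{(2)}$ a vertex that maximizes it. Then $t(v^{(1)})\le\exp(-L)$ and $t(v^{(2)})\ge6/81>\exp(-3)$. If a feasible walk along edge directions leads from $v^{(1)}$ to $v^{(2)}$ in $k$ steps, then $\exp(-3\cdot7^k)\le\exp(-L)$. Hence $k\ge\log_7(L/3)$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:fixed}.}
The upper bounds are Larman's bound $\CD_{fm}\le\CD_{efm}\le2^{n-3}m$ \cite{larman}, Theorem \ref{thm:upper}, and the bound $\CD_f\le n$ of \cite[Theorem 2]{bdf}.

For the lower bounds we take products with a cube. The circuits of a product are those of its factors, and the same holds for edge directions. A step is maximal in the product exactly if it is maximal in the factor in which it moves. So taking the product with a cube does not decrease the diameter with respect to $\CD_{fm}$ or $\CD_{af}$, and it adds at most $2n$ facets. The $k$-gons with $\CD_{fm}=\lfloor k/2\rfloor$ from \cite[Theorem 3]{bdf} then give the lower bound $\Omega(m)$. Lemma \ref{lem:horn}, with $L$ a small constant multiple of $m^{1/3}$, gives the lower bound $\Omega(\log m)$. \hfill$\square$

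\medskip
We have not tried to optimize the exponent of $n$ in Theorem \ref{thm:upper}. We also leave open whether $\CD_{af}$ is bounded in dimensions three, four and five, and whether $\CD_{afm}$, the distance for maximal steps along edge directions, is polynomial in $m$ and $n$.

\begin{thebibliography}{99}
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008).
\bibitem{bc} A. E. Black and F. Criado. Random shadows of fixed polytopes. arXiv:2406.06936.
\bibitem{bdf} S. Borgwardt, J. A. De Loera and E. Finhold. Edges vs circuits: a hierarchy of diameters in polyhedra. arXiv:1409.7638; \emph{Adv. Geom.} 16 (2016).
\bibitem{bfh} S. Borgwardt, E. Finhold and R. Hemmecke. On the circuit diameter of dual transportation polyhedra. \emph{SIAM J. Discrete Math.} 29 (2015).
\bibitem{br} T. Brunsch and H. R\"oglin. Finding short paths on polytopes by the shadow vertex algorithm. arXiv:1304.7235.
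\bibitem{cs} J. H. Conway and N. J. A. Sloane. Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices. \emph{Proc. Roy. Soc. London Ser. A} 436 (1992).
\bibitem{dh} D. Dadush and N. H\"ahnle. On the shadow simplex method for curved polyhedra. \emph{Discrete Comput. Geom.} 56 (2016).
\bibitem{dknv} D. Dadush, Z. K. Koh, B. Natura and L. A. V\'egh. On circuit diameter bounds via circuit imbalances. \emph{Math. Program.} 206 (2024).
\bibitem{dks} J. A. De Loera, S. Kafer and L. Sanit\`a. Pivot rules for circuit-augmentation algorithms in linear optimization. \emph{SIAM J. Optim.} 32 (2022).
\bibitem{kk} G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bull. Amer. Math. Soc.} 26 (1992).
\bibitem{ks} J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. \emph{Proc. 38th ACM Symposium on Theory of Computing} (2006).
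\bibitem{larman} D. G. Larman. Paths on polytopes. \emph{Proc. London Math. Soc.} 20 (1970).
\bibitem{macbeath} A. M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.} 56 (1952).
\bibitem{natura} B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958.
\bibitem{or} S. Onn and U. G. Rothblum. Convex combinatorial optimization. \emph{Discrete Comput. Geom.} 32 (2004).
\bibitem{santos} F. Santos. A counterexample to the Hirsch conjecture. \emph{Ann. of Math.} 176 (2012).
\end{thebibliography}

\end{document}
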